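# The Local Minimax Variance in Spatial Semi-Functional Partial Linear Regression with Missing Responses and Ergodic Errors Independent of the Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the linear coefficient of a semi-functional partial linear regression (SFPLR) model on a lattice, with responses missing at random (MAR). The covariates and missingness indicators, called the design, form a polynomially $\alpha$-mixing field. The errors are independent of the design and have more than two moments, and the functional component is well approximated by a sieve. Nothing is assumed about the dependence among the errors. We construct an estimator that is root-$n$ consistent and, given the errors, asymptotically normal. For every stationary ergodic error law $Q$, its asymptotic variance is at most a matrix $V^*(Q)$ given by a variational formula. Suppose also that the design is $\rho^*$-mixing and that each finite set of responses is observed with positive probability. Then $V^*(Q)$ is the exact local asymptotic minimax variance over weak neighbourhoods of $Q$. An example shows that, with missing responses and a dependent design, ignorance of $Q$ can multiply the variance by an arbitrarily large factor.

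**Keywords:** missing at random data; functional data analysis; spatial data; asymptotic normality; semiparametric efficiency

**MSC:** 62G20; 62M30; 62R10; 62D10

## 1. Introduction

In spatial studies, a scalar response is often explained by a curve and a few real covariates, and some responses are lost. A standard description is the SFPLR model of Aneiros-Pérez and Vieu [1],
$$Y=X^T\beta+m(Z)+\varepsilon,$$
where $\beta\in\mathbb R^p$ and the operator $m$ are unknown.

Ling et al. [2] treated this model for independent data with MAR responses, and Benallou et al. [3] for complete spatial data. Benchikh, Almanjahie, Fetitah and Attouch [4] combined the two settings. Their main theorem states that a complete-case least squares estimator of $\beta$ is asymptotically normal when the covariates and the errors are jointly mixing at a polynomial rate. That estimator makes no use of the dependence or the shape of the errors, and [4] does not ask how small the variance can be.

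Efficiency is understood under structural assumptions on the errors. For independent data, see Bickel [5], and Müller and Schick [6] for MAR responses. Schick [7] treats partly linear models with autoregressive errors. Hidalgo and Robinson [8] attain the Gauss–Markov bound in linear time series regression with an unknown, possibly long-memory, spectral density. In another direction, Zhang et al. [9] show that independent random regressors protect least squares inference against unknown error correlation.

We solve the efficiency problem for the model of [4] when the errors are independent of the design, under the sieve and moment conditions of Section 3.

1. Theorem 1 removes all mixing conditions on the errors. For ergodic errors, it replaces the least squares variance by a matrix $V^*(Q)$ that is no larger.
2. Theorem 2 shows, under two more conditions on the design, that $V^*(Q)$ is locally minimax at every stationary ergodic law $Q$. The law need not have a density, a finite Fisher information or a spectral density.
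3. Theorem 3 shows that $V^*(Q)$ can be far above the variance attainable when $Q$ is known. The problem is therefore not adaptive in the sense of [5].

Several ideas are borrowed. The use of a growing number of moment conditions goes back to Newey [10], and trigonometric moments to Feuerverger and McDunnough [11]. Conditioning on the errors is in the spirit of [9]. The description of missing-data scores follows Robins, Rotnitzky and Zhao [12], and Lemma 5 is a variant of the superadditivity of Fisher information [13].

Section 2 defines the estimator, Section 3 lists the hypotheses, and Section 4 states the results. They are proved in Section 5. Section 6 gives explicit forms of the bound.

## 2. The model and its estimators

Let $\mathcal I_n\subset\mathbb Z^N$ be a rectangle with $n$ sites and sides of comparable length. We assume
$$Y_i=X_i^T\beta+m(Z_i)+\varepsilon_i,\qquad i\in\mathbb Z^N,\tag{1}$$
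where $Z_i$ lies in a separable semi-metric space $(\mathcal F,d)$. Put $\delta_i=1$ if $Y_i$ is recorded and $\delta_i=0$ otherwise. The *design* is the field $W_i=(X_i,Z_i,\delta_i)$, and we observe $(W_i,\delta_iY_i)$ for $i\in\mathcal I_n$.

**Pilot estimator.** For arrays $a,b$, write $\langle a,b\rangle_n=n^{-1}\sum_{i\in\mathcal I_n}\delta_ia_ib_i^T$, with norm $\|\cdot\|_n$. Let $\mathcal G_n$ be a finite-dimensional space of functions on $\mathcal F$, and let $\hat\Pi$ be the orthogonal projection on the arrays $g(Z_i)$, $g\in\mathcal G_n$. Put $\check X=(1-\hat\Pi)X$, and let $X^\flat$ be $X$ with its coordinates clipped at $\pm\log n$. Define
$$\tilde\beta=\langle X^\flat,\check X\rangle_n^{-1}\langle X^\flat,(1-\hat\Pi)Y\rangle_n,\qquad \hat\varepsilon=(1-\hat\Pi)(Y-X^T\tilde\beta).$$

**Dictionary.** Fix a dense sequence $(z_l)$ in $\mathcal F$. We consider all triples $(A,\psi,\chi)$ in which

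- $A\subset\mathbb Z^N$ is finite and nonempty;
- $\psi$ is a finite product of variables $\delta_j$, $\tanh X_j^{(s)}$ and $e^{-d(Z_j,z_l)}$;
- $\chi(y)$ is $\cos(\omega^Ty)$ or $\sin(\omega^Ty)$, with $\omega\in\mathbb Q^A$.

By the monotone class theorem, the $\psi$ that involve only the sites of a finite set $B$ span a dense subspace of $L^s(\sigma(W_B))$ for each $s<\infty$. We enumerate the triples, with repetitions if needed, so that the $l$th involves only sites of $[-l,l]^N$ and has $\|\omega\|\le l$. We use the first $K=K_n$ of them, where $K_n\to\infty$ and $K_n\le\log n$.

Write $\delta_A=\prod_{j\in A}\delta_j$, and let $\psi_i$ be the translate of $\psi$ by $i$. Let $\mathcal I_n^\circ$ be the set of sites at distance more than $\log n$ from the complement of $\mathcal I_n$. Let $\hat\pi$ and $\hat\nu$ be the averages of $\delta_{i+A}$ and $\delta_{i+A}\psi_i$ over $\mathcal I_n^\circ$, and put
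$$\hat w_i=\delta_{i+A}(\hat\pi\psi_i-\hat\nu)\ \text{ on }\mathcal I_n^\circ,\qquad \hat w_i=0\ \text{ elsewhere}.$$
Let $\hat\chi$ be the average of $\chi(\hat\varepsilon_{i+A})$ over the $i\in\mathcal I_n^\circ$ with $\delta_{i+A}=1$, or $0$ if there are none. Define
$$G=\frac1n\sum_i\hat w_i\chi(\hat\varepsilon_{i+A}),\qquad \hat\eta_j=\sum_{a\in A}\hat w_{j-a}\,\partial_a\chi(\hat\varepsilon_{j-a+A}),$$
$$\hat\xi_i=\hat w_i\{\chi(\hat\varepsilon_{i+A})-\hat\chi\}-\delta_i(\hat\Pi\hat\eta)_i\,\hat\varepsilon_i .$$
Only recorded responses enter these expressions.

**Final estimator.** Stack the $K$ versions of each quantity in a column. With $b_n=\lceil\exp\sqrt{\log n}\rceil$, put
$$\hat D=\langle\hat\eta,\check X\rangle_n,\qquad \hat\Omega=\frac1n\sum_{i,j\in\mathcal I_n}\prod_{s=1}^N\Big(1-\frac{|i_s-j_s|}{b_n}\Big)_+\hat\xi_i\hat\xi_j^T,$$
$$\hat V^+=\{\hat D^T(\hat\Omega+K^{-1}I)^{-1}\hat D\}^{-1},\quad \hat\Gamma=\hat V^+\hat D^T(\hat\Omega+K^{-1}I)^{-1},\quad \hat V=\hat\Gamma\hat\Omega\hat\Gamma^T.\tag{2}$$
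The Bartlett weights make $\hat\Omega$ positive semidefinite. Singular matrices are given an arbitrary inverse. Our estimator is
$$\hat\beta=\tilde\beta+\hat\Gamma G.$$

## 3. Notations and hypotheses

Put $\|g\|^2=E[\delta_0g(Z_0)^2]$, and let $\Pi$ be the corresponding projection on $\mathcal G_n$. For a random variable $U$, $\Pi U$ is the projection of $E[U\mid Z_0,\delta_0=1]$. The norm $\|g\|_{BL}$ is the sum of the supremum norm and the Lipschitz constant. We write
$$\tilde X_j=X_j-E[X_j\mid Z_j,\delta_j=1],\qquad \Sigma=E[\delta_0\tilde X_0\tilde X_0^T].$$
For a triple, put
$$w=\delta_A\{\psi E\delta_A-E(\delta_A\psi)\},\qquad \mu_a(z)=E[w\mid Z_a=z,\delta_a=1]\quad(a\in A).$$
Note that $Ew=0$ and $|w|\le2$. The constants $c,C>0$ may change from line to line.

**(H1)** The design is strictly stationary. For some $t>1$ and all finite sets $E,E'$,
$$\alpha(\sigma(W_E),\sigma(W_{E'}))\le C\min(|E|,|E'|)\operatorname{dist}(E,E')^{-Nt}.$$

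**(H2)** The field $\varepsilon$ is independent of the whole design, and $\sup_iE|\varepsilon_i|^q\le M$ for some $q>2$.

**(H3)** $E\|X_0\|^2<\infty$ and $\Sigma$ is invertible.

**(H4)** The space $\mathcal G_n$ contains the constants. An orthonormal basis satisfies $\sup_z\sum_le_l(z)^2\le k_n=O(n^\tau)$ for some $\tau<t/(2t+2)$. Moreover,
$$\|\Pi g\|_\infty\le C\|g\|_\infty,\qquad \|g-\Pi g\|\le Cn^{-c}\|g\|_{BL}.$$

**(H5)** We have $\|m\|_\infty\le C$ and $\|m-\Pi m\|\le Cn^{-1/4-c}$. For each of the first $K_n$ triples and each $a\in A$,
$$\|m-\Pi m\|\,\|\mu_a-\Pi\mu_a\|\le Cn^{-1/2-c}.$$

The last hypothesis is not needed for Theorem 1.

**(H6)** Let $\rho^*(\ell)$ be the supremum of the maximal correlation between $\sigma(W_E)$ and $\sigma(W_{E'})$ over finite sets at distance at least $\ell$. Then $\rho^*(\ell)\to0$. Also, $P(\delta_A=1)>0$ for every finite $A$.

**The variance bound.** Let $Q$ be a stationary error law, centred by a normalisation of $m$. Let $\mathcal U$ be the linear span of the variables $w\{\chi(\varepsilon_A)-E\chi(\varepsilon_A)\}$. For $\xi\in\mathcal U$, define a row vector $D(\xi)$ and a bounded function $r_\xi$ by
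$$D(\xi)=E\sum_j\partial_j\xi\,\tilde X_j^T,\qquad E[\delta_0r_\xi(Z_0)g(Z_0)]=E\sum_jg(Z_j)\,\partial_j\xi\quad\text{for all }g,$$
where $\partial_j=\partial/\partial\varepsilon_j$. For a variable $\zeta$ with translates $\zeta_k$, put $\Omega_0(\zeta)=\sum_kE[\zeta_0\zeta_k]$, and let
$$\Omega(\xi)=\Omega_0\big(\xi-\delta_0r_\xi(Z_0)\varepsilon_0\big).$$
Both $\xi$ and $\delta_0r_\xi(Z_0)\varepsilon_0$ have mean zero given $\varepsilon$, so this series converges absolutely by (H1). The matrix $V^*(Q)$ is defined by
$$a^TV^*(Q)a=\inf\{\Omega(\xi):\ \xi\in\mathcal U,\ D(\xi)=a^T\}.\tag{3}$$
The proof of Theorem 1 shows that the right side is a finite quadratic form.

**Comments on the assumptions.** Hypothesis (H1) follows from the mixing condition of [4], but it concerns the design only. The moment conditions are weaker than the third moments used there. The independence in (H2) implies MAR and lets $\delta$ depend on all the covariates. It is stronger than the conditional centring in the model of [4], and it excludes heteroscedasticity driven by the covariates. The first part of (H6) holds, for instance, for every finitely dependent design.

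To compare the smoothness conditions, suppose that $Z$ has a known compact support, with small ball probabilities uniformly of order $h^{d_0}$. Suppose that $P(\delta=1\mid Z)$ is bounded below and that $m$ is $\kappa$-Hölder. Take for $\mathcal G_n$ the step functions on the Voronoi cells of a maximal $h$-separated set, so that $k_n\asymp h^{-d_0}$. Then (H4) and (H5) hold for a suitable $h$ as soon as $\kappa>d_0(1+1/t)$. If the $\mu_a$ are also $\kappa$-Hölder, with constants $n^{o(1)}$, then $2\kappa>d_0(1+1/t)$ suffices. The bandwidth conditions of [4] force $\kappa>2Nd_0$. As in [4], exponentially small balls are not covered by this construction.

## 4. Theoretical results

The first result gives the limit behaviour of $\hat\beta$.

**Theorem 1.** *Assume (H1)–(H5). The parameters $\beta$, $m$ and the error law may depend on $n$, provided the constants in the hypotheses do not.*

*(i) Whatever the dependence among the errors, $\hat V\le\hat V^+=O_p(1)$ and, for each $a\in\mathbb R^p$,*
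$$E\big[e^{\mathrm ia^T\sqrt n(\hat\beta-\beta)}\mid\varepsilon\big]-e^{-a^T\hat Va/2}\xrightarrow{p}0.$$
*The ellipsoid $\{b:n(\hat\beta-b)^T(\hat V^+)^{-1}(\hat\beta-b)\le\chi^2_{p,1-\alpha}\}$ has asymptotic coverage at least $1-\alpha$.*

*(ii) If the error laws $Q_n$ are stationary and converge weakly to a centred ergodic law $Q$, then $\hat V^+\le V^*(Q)+o_p(1)I$.*

*(iii) For a fixed centred ergodic law $Q$ there is a sequence $\bar K_n\to\infty$, depending on the law of the data, such that $K_n\le\bar K_n$ implies*
$$\sqrt n(\hat\beta-\beta)\xrightarrow{D}\mathcal N(0,V^*(Q)),\qquad \hat V^+\xrightarrow{p}V^*(Q).$$

*(iv) If $E\|X_0\|^s<\infty$ with $t(1-2/s)>1$, then $V^*(Q)$ is at most the complete-case least squares sandwich matrix*
$$\Sigma^{-1}\Big(\sum_kE[\delta_0\delta_k\tilde X_0\tilde X_k^T]\,E[\varepsilon_0\varepsilon_k]\Big)\Sigma^{-1}.$$

Parts (i) and (ii) hold for a choice such as $K_n=\lfloor\log n\rfloor$, which does not depend on $Q$.

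We next show that $V^*(Q)$ cannot be improved. Let $\mathcal Q_M$ be the set of stationary laws with $E|\varepsilon_0|^q\le M$, with the topology of weak convergence. Let $\mathcal L\ge0$ be a bounded continuous loss with convex symmetric sublevel sets. For $\mathcal O\subset\mathcal Q_M$, put
$$R_n(T,\mathcal O)=\sup E_{\beta',m',Q'}\,\mathcal L\big(\sqrt n(T-\beta')\big).$$
The supremum is over $Q'\in\mathcal O$ and $\|\beta'-\beta\|+\|m'-m\|_{BL}\le n^{-1/2}\log n$.

**Theorem 2.** *Assume (H1)–(H6). Let $Q$ be stationary, ergodic and centred, with $E|\varepsilon_0|^q<M$. For every neighbourhood $\mathcal O$ of $Q$ and every sequence of estimators $T_n$,*
$$\liminf_nR_n(T_n,\mathcal O)\ \ge\ E\mathcal L\big(\mathcal N(0,V^*(Q))\big)\ =\ \inf_{\mathcal O'}\limsup_nR_n(\hat\beta,\mathcal O'),$$
*where $\mathcal O'$ ranges over the neighbourhoods of $Q$. The lower bound remains true if the law of the design is known and only ergodic laws $Q'$ are allowed.*

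The last result shows that this bound differs from the bound for a known error law.

**Theorem 3.** *For every $C_0>0$ there are a finitely dependent design and an ergodic error law $Q$, satisfying (H1)–(H6) with $p=1$, that have the following properties.*

*(i) Some estimator satisfies $\sqrt n(T_n-\beta)\xrightarrow{D}\mathcal N(0,v)$ under $Q$, uniformly in $\beta$ and $m$.*

*(ii) $V^*(Q)>C_0v$. Moreover, a one-dimensional family of stationary ergodic alternatives, contiguous at the scale $n^{-1/2}$, already has local minimax variance larger than $C_0v$.*

## 5. Proofs

Under (H2), $n^{-1}\sum|\varepsilon_i|^q=O_p(1)$. Adding a constant to all the errors does not change $\hat\beta$. We therefore condition on $\varepsilon$, and in Lemmas 1–4 we treat it as an arbitrary deterministic array with
$$\sum_{i\in\mathcal I_n}\varepsilon_i=0,\qquad \frac1n\sum_{i\in\mathcal I_n}|\varepsilon_i|^q\le C.\tag{4}$$
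The symbol $\lesssim$ hides a power of $\log n$. All bounds are uniform over the first $K$ triples, so stacking them costs only such a power. An array $\zeta$ is *$R$-local* if $\zeta_i$ is a function of the $W_j$ with $\|j-i\|_\infty\le R$.

**Lemma 1.** *Let $\zeta$ be $R$-local, $R\ge1$, with $|\zeta_i|\le M_0a_i$ and $E\zeta_i^2\le s^2a_i^2$, where $s\le M_0$. Then*
$$\operatorname{Var}\Big(\sum_i\zeta_i\Big)\le CR^Cs^{2-2/t}M_0^{2/t}\sum_ia_i^2.$$

**Proof.** By (H1) and the covariance inequality for bounded variables,
$$|\operatorname{Cov}(\zeta_i,\zeta_j)|\le a_ia_j\min\{s^2,\ CR^CM_0^2(1+\|i-j\|)^{-Nt}\}.\tag{5}$$
Use $2a_ia_j\le a_i^2+a_j^2$, and split the sum over lags at $(M_0/s)^{2/(Nt)}$. ∎

**Lemma 2.** *With probability tending to one, $\frac12\|g\|\le\|g\|_n\le2\|g\|$ for all $g\in\mathcal G_n$. Let $v$ be $(2\log n)$-local, with $|v_i|\lesssim1+|\varepsilon_i|$ and $\sum_iE[\delta_iv_ig(Z_i)]=0$ for all $g\in\mathcal G_n$. Then $\|\hat\Pi v\|_n=O_p(n^{-1/4-c})$.*

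**Proof.** The dimension of $\mathcal G_n$ is at most $k_n$. We have $|e_le_{l'}|\le k_n$ and $\sum_{l,l'}\|e_le_{l'}\|^2\le k_n^2$. Lemma 1 and Hölder's inequality give
$$\sum_{l,l'}\operatorname{Var}\langle e_l,e_{l'}\rangle_n\le Ck_n^{2+2/t}/n\to0,$$
which proves the first claim. On that event, $\|\hat\Pi v\|_n^2\le4\sum_l\langle v,e_l\rangle_n^2$. Each $\langle v,e_l\rangle_n$ is centred, so Lemma 1 bounds the mean of this sum by a logarithmic factor times $k_n^{1+1/t}/n=O(n^{-1/2-c})$. ∎

For each triple, let $w_i$ be the translate of $w$ if $i\in\mathcal I_n^\circ$, and $0$ otherwise. Let $\chi_i=\chi(\varepsilon_{i+A})$, with average $\bar\chi$ over $\mathcal I_n^\circ$. Put
$$\eta_j=\sum_{a\in A}w_{j-a}\,\partial_a\chi(\varepsilon_{j-a+A}),\qquad r=\sum_{a\in A}\Big(\frac1n\sum_{i\in\mathcal I_n^\circ}\partial_a\chi(\varepsilon_{i+A})\Big)\mu_a,$$
$$v_j=\eta_j-\delta_j\Pi r(Z_j),\qquad \xi_i=w_i(\chi_i-\bar\chi)-\delta_i\Pi r(Z_i)\varepsilon_i.$$
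Stationarity of the design gives the exact identity
$$\frac1n\sum_jE[v_jg(Z_j)]=E[\delta_0(r-\Pi r)(Z_0)\,g(Z_0)].\tag{6}$$
Since $Ew=0$ and $\mathcal G_n$ contains the constants, $E\xi_i=0$. By (H4), $|v_j|\lesssim1$ and $|\xi_i|\lesssim1+|\varepsilon_i|$. After stacking, we set
$$D_n=\frac1n\sum_jE[v_jX_j^T],\qquad \Omega_n=\operatorname{Var}\Big(n^{-1/2}\sum_i\xi_i\Big).$$

**Lemma 3.** *We have*
$$G=\frac1n\sum_i\xi_i-\hat D(\tilde\beta-\beta)+O_p(n^{-1/2-c}),\tag{7}$$
*together with $\hat D-D_n=O_p(n^{-c})$ and $\hat\Omega-\Omega_n=O_p(b_n^{-c})$.*

**Proof.** *The pilot.* Put $m^\perp=m-\Pi m$. By (4) and (6), Lemma 2 applies to $\varepsilon$ and to $v$. With (H5), this yields
$$\|\hat\Pi\varepsilon\|_n+\|\hat\Pi v\|_n+\|m^\perp\|_n=O_p(n^{-1/4-c}).\tag{8}$$
Lemma 2 also applies to $X^\flat-\Pi X^\flat$. Bounded Lipschitz functions are dense in $L^2$, so $\Pi X^\flat$ converges to $E[X\mid Z,\delta=1]$. Hence $\|(1-\hat\Pi)X^\flat-\tilde X\|_n\to0$ in probability, and $\langle X^\flat,\check X\rangle_n\to\Sigma$ by the ergodic theorem.

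The variable $\langle X^\flat,\varepsilon\rangle_n$ is centred by (4) and has variance $\lesssim1/n$. With (8), we obtain $\tilde\beta-\beta=O_p(n^{-1/4-c})$. Therefore
$$\hat\varepsilon-\varepsilon=-\hat\Pi\varepsilon+(1-\hat\Pi)m^\perp-\check X^T(\tilde\beta-\beta)\tag{9}$$
has norm $O_p(n^{-1/4-c})$.

*The expansion.* By Lemma 1, $\hat\pi$ and $\hat\nu$ differ from their means by $O_p(n^{-1/2}\log^Cn)$, and the same bound holds for $\max_i|\hat w_i-w_i|$. In particular, $\|\hat\eta-\eta\|_n=O_p(n^{-1/4-c})$. Taylor's formula gives
$$G=\frac1n\sum_i\hat w_i\chi_i+\langle\eta,\hat\varepsilon-\varepsilon\rangle_n+O_p(n^{-1/2-c}).$$
Since $\sum\hat w_i=0$, we may replace $\chi_i$ by $\chi_i-\bar\chi$. The sums over $\mathcal I_n^\circ$ of $\delta_{i+A}\psi_i(\chi_i-\bar\chi)$ and of $\delta_{i+A}(\chi_i-\bar\chi)$ are centred, with variance $\lesssim n$. Replacing $\hat w_i$ by $w_i$ thus costs $O_p(n^{-1}\log^Cn)$.

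We now insert (9). Its first two terms give
$$\langle\eta,\hat\Pi\varepsilon\rangle_n=\langle\Pi r,\varepsilon\rangle_n+\langle\hat\Pi v,\hat\Pi\varepsilon\rangle_n,\qquad \langle\eta,(1-\hat\Pi)m^\perp\rangle_n=\langle v,m^\perp\rangle_n-\langle\hat\Pi v,m^\perp\rangle_n.$$
In each identity, the last term is $O_p(n^{-1/2-c})$ by (8). The mean of $\langle v,m^\perp\rangle_n$ is $O(n^{-1/2-c})$ by (6) and (H5). Its variance is $O(n^{-1-c})$ by Lemma 1, because $m^\perp$ is bounded and polynomially small in $L^2$. For the third term of (9), we use
$$\hat D-\langle\eta,\check X\rangle_n=O_p(n^{-1/4-c}).$$
This proves (7).

*The matrix $\hat D$.* We have $\langle\eta,\check X\rangle_n=\langle v,X\rangle_n-\langle\hat\Pi v,X\rangle_n$, and the last term is small by (8). Truncating $X$ at $n^{1/4}$ changes $\langle v,X\rangle_n$ by $\lesssim n^{-1/4}$ in $L^1$. The truncated sum has variance $\lesssim n^{-1/2}$ by Lemma 1. Hence $\hat D-D_n=O_p(n^{-c})$.

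*The matrix $\hat\Omega$.* The function $\hat\Pi\hat\eta-\Pi r$ belongs to $\mathcal G_n$ and has empirical norm $O_p(n^{-1/4-c})$. Since $k_n=O(\sqrt n)$, its supremum norm is $O_p(n^{-c})$. Moreover, $|\hat w_i|\le2\hat\pi$, and $\hat\pi(\hat\chi-\bar\chi)$ is the average of $\delta_{i+A}\{\chi(\hat\varepsilon_{i+A})-\bar\chi\}$, which is $O_p(n^{-1/4})$. It follows that
$$n^{-1}\sum_i\|\hat\xi_i-\xi_i\|^2=O_p(n^{-c}).$$
As $b_n=n^{o(1)}$, replacing $\hat\xi$ by $\xi$ in $\hat\Omega$ costs $O_p(n^{-c})$.

At each lag $k$ with $\|k\|_\infty\le b_n$, apply Lemma 1 to the entries of $\xi_i\xi_{i+k}^T$, with $a_i=(1+|\varepsilon_i|)(1+|\varepsilon_{i+k}|)$. By (4), $\sum a_i^2\le Cn^{1+2/q}$, so the random fluctuation of $\hat\Omega$ is $O_p(n^{-c})$. By (5), the bias is
$$\lesssim\sum_k\min(1,\|k\|/b_n)(1+\|k\|)^{-Nt}=O(b_n^{-c}).\qquad ∎$$

The next proof adapts Bolthausen's argument [14] to our nonstationary arrays.

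**Lemma 4.** *Let $\zeta$ be centred and $(\log n)$-local, with $|\zeta_i|\lesssim1+|\varepsilon_i|$. Then $S=n^{-1/2}\sum\zeta_i$ satisfies $Ee^{\mathrm iS}-e^{-\operatorname{Var}(S)/2}\to0$.*

**Proof.** Fix a small $c_1>0$. By Lemma 1 and (4), deleting the sites with $|\varepsilon_i|>n^{c_1}$ changes $S$ in $L^2$, and changes its variance, by $O(n^{-c})$. So we may assume $|\zeta_i|\lesssim M_0=n^{c_1}$.

Choose $R$ by $R^N=n^{1/2-c_2}$, where $c_2>0$ and $(1/2-c_2)t>1/2$. Put
$$S_i=n^{-1/2}\sum_{\|j-i\|_\infty\le R}\zeta_j,\qquad T=n^{-1/2}\sum_i\zeta_iS_i.$$
By (5), $|ET-\operatorname{Var}S|\lesssim M_0^2R^{N-Nt}$ and $ES_i^2\lesssim M_0^2R^N/n$.

To bound $\operatorname{Var}T$, consider $\operatorname{Cov}(\zeta_i\zeta_j,\zeta_{i'}\zeta_{j'})$, with $j$ and $j'$ within distance $R$ of $i$ and $i'$ respectively. If $\|i-i'\|_\infty\ge3R$, it is $\lesssim M_0^4\|i-i'\|^{-Nt}$. Otherwise it is $\lesssim M_0^4(1+\ell)^{-Nt}$, where $\ell$ is the distance from $i$ to $\{j,i',j'\}$, because $\zeta_i$ is centred. Summation gives $\operatorname{Var}T\lesssim M_0^4R^{2N}/n$.

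Let $f(u)=Ee^{\mathrm iuS}$ for $0\le u\le1$. Insert
$$e^{\mathrm iuS}=e^{\mathrm iu(S-S_i)}+\mathrm iuS_ie^{\mathrm iuS}+O(S_i^2)$$
in $f'(u)=\mathrm in^{-1/2}\sum_iE[\zeta_ie^{\mathrm iuS}]$, and apply (H1) to the first term. We obtain
$$|f'(u)+u\operatorname{Var}(S)f(u)|\lesssim M_0\sqrt n\,R^{-Nt}+M_0^3R^N/\sqrt n+M_0^2R^{N-Nt}.$$
For small $c_1$, the right side is $O(n^{-c})$. Integrating this differential inequality finishes the proof. ∎

**Proof of Theorem 1.** Define $V_n^+$, $\Gamma_n$ and $V_n$ by (2), with $D_n,\Omega_n$ in place of $\hat D,\hat\Omega$. They depend only on $\varepsilon$. By the Gauss–Markov theorem,
$$a^TV_n^+a=\min\{x^T(\Omega_n+K^{-1}I)x:\ x^TD_n=a^T\}.\tag{10}$$

(i) Take $A=\{0\}$ and $\chi(y)=\sin(\omega y)$, with a fixed rational $\omega>0$ such that $\omega^2n^{-1}\sum\varepsilon_i^2\le1$. For large $n$, the average of $\chi'(\varepsilon_i)$ lies in $[\omega/4,\omega]$. If $\psi$ involves only the site $0$, the corresponding row of $D_n$ equals this average times
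$$E[\delta_0]\,E[\delta_0\psi\tilde X_0^T]+o(1).$$
By (H3) and density, $p$ such functions $\psi$ give an invertible matrix. The corresponding block of $\Omega_n$ is bounded, by Lemma 1. Hence (10) gives $\|V_n^+\|\le C$.

Since $\Gamma_n(\Omega_n+K^{-1}I)\Gamma_n^T=V_n^+$, we have $V_n\le V_n^+$ and $\|\Gamma_n\|\lesssim1$. The norms of $D_n$, $\Omega_n$, $(\Omega_n+K^{-1}I)^{-1}$ and $(V_n^+)^{-1}$ are also $\lesssim1$. By Lemma 3, the three matrices in (2) therefore differ from $V_n^+,\Gamma_n,V_n$ by $O_p(b_n^{-c})$. As $\hat\Gamma\hat D=I$, (7) yields
$$\sqrt n(\hat\beta-\beta)=\Gamma_n\,n^{-1/2}\sum_i\xi_i+O_p(b_n^{-c}).\tag{11}$$
Lemma 4 gives the statement on characteristic functions.

We may multiply (11) by $(V_n^+)^{-1/2}$, and the covariance matrix of the leading term is then at most $I$. Every subsequential limit is thus a centred normal law with covariance at most $I$. This gives the coverage statement.

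(ii) Let $f$ be a continuous function of finitely many errors, with at most quadratic growth. Let $\bar f_B$ be the average of its translates over a set $B$. Tile $\mathcal I_n$ by translates of a cube $B$. Stationarity and uniform integrability give
$$\limsup_nE_{Q_n}|\bar f_{\mathcal I_n}-E_Qf|\le E_Q|\bar f_B-E_Qf|.$$
The right side tends to zero as $B$ grows, by the ergodic theorem. So all these averages converge in probability. In particular the sample mean of the errors tends to zero, and the recentring in (4) has no effect on the limits.

Fix $K_0$, and restrict $D_n$ and $\Omega_n$ to the first $K_0$ triples. We have $\Pi\mu_a\to\mu_a$ boundedly in $L^2$. Each entry of $D_n$, and each lag term of $\Omega_n$, is a finite sum of products of a convergent design moment and averages of the above type. The lag terms are dominated through (5). Hence the restricted matrices converge in probability to the matrices of $D(\cdot)$ and $\Omega(\cdot)$.

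For large $K_0$, let $V_{(K_0)}^+$ and $V_{(K_0)}$ be built from these limits as in (2), with ridge $1/K_0$. Formula (10) shows that
$$V_n^+\le V_{(K_0)}^++o_p(1)I.$$
It also shows that $a^TV_{(K_0)}^+a$ decreases to the right side of (3) as $K_0\to\infty$. This proves (ii), and also that (3) defines a finite quadratic form.

(iii) By (3), $V^*(Q)\le V_{(K)}\le V_{(K)}^+$, so both matrices tend to $V^*(Q)$ as $K\to\infty$. For each fixed large $K$, they are the limits in probability of $V_n$ and $V_n^+$. A diagonal argument gives $\bar K_n\to\infty$ such that this convergence is uniform over $K\le\bar K_n$. Now apply (i).

(iv) Take $A=\{0\}$, a function $\psi$ of $W_0$, and $\chi(y)=\sin(\omega y)$. Divide the corresponding $\xi$ by $\omega E\delta_0$ and let $\omega\to0$. With $\tilde\psi=\delta_0(\psi-E[\psi\mid Z_0,\delta_0=1])$, dominated convergence gives
$$D(\xi)\to E[\tilde\psi\tilde X_0^T],\qquad \Omega(\xi)\to\sum_kE[\tilde\psi_0\tilde\psi_k]E[\varepsilon_0\varepsilon_k].$$
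Let linear combinations of such $\psi$ tend to $X_0$ in $L^s$. Davydov's inequality
$$|\operatorname{Cov}(U,U')|\le C\alpha^{1-2/s}\|U\|_s\|U'\|_s$$
justifies the passage to the limit in the series. The claim then follows from (3). ∎

From now on the errors are random again. The lower bound rests on an experiment with a single block.

Let $B=\{0,\dots,L-1\}^N$. Let $Q_B^\sigma$ be the law of the errors on $B$ after independent $\mathcal N(0,\sigma^2)$ variables have been added to them. Draw $\varepsilon_B$ from $Q_B^\sigma$, independently of the design, and observe $(W_B,\varepsilon_S)$, where $S=\{j\in B:\delta_j=1\}$. Let $p_S$ be the density of the errors on a fixed set $S$. For $U_j=U(W_j)$, put
$$s_j=-\partial_j\log p_S(\varepsilon_S),\qquad \Delta(U)=\sum_{j\in S}U_js_j.$$
Each $\sigma^2s_j$ is the conditional mean of the noise added at $j$. Hence
$$E[\Delta(U)\mid W]=0,\qquad E\Delta(U)^2\le\sigma^{-2}L^NE[\delta_0U_0^2].\tag{12}$$

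Let $\mathcal H$ be the Hilbert space of square-integrable functions of $(W_B,\varepsilon_S)$ that have mean zero given $W_B$. For a centred $H\in L^2(Q_B^\sigma)$, put $H_S=E[H(\varepsilon_B)\mid W_B,\varepsilon_S]$. Let $\mathcal T\subset\mathcal H$ be the closed span of all the $H_S$ and of all the $\Delta(g(Z))$ with $\|g\|<\infty$. Finally, let $F$ be the residual of $\Delta(X)$ after coordinatewise projection on $\mathcal T$, and put
$$J_{L,\sigma}=E[FF^T].$$

**Lemma 5.** *Under (H1)–(H6), $J_{L,\sigma}$ is invertible and*
$$V^*(Q)\le\gamma_LL^NJ_{L,\sigma}^{-1},$$
*where $\gamma_L\to1$ does not depend on $\sigma$.*

**Proof.** *Invertibility.* For a smooth observable $\xi$, integration by parts gives
$$E[\xi\Delta(U)]=E\sum_jU_j\,\partial_j\xi.\tag{13}$$
The variable $\xi=\delta_0a^T\tilde X_0\varepsilon_0$ is orthogonal to each $\Delta(g(Z))$ by (13). It is orthogonal to each $H_S$ because $E[\xi\mid\varepsilon]=0$. Thus $E[\xi\,a^TF]=a^T\Sigma a>0$ for $a\ne0$, and $J=J_{L,\sigma}$ is invertible.

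*Approximation of $F$.* Let $\mathcal U_B\subset\mathcal H$ be the span of the variables $w(\chi-E\chi)$ that involve only sites of $B$, the expectation being under $Q_B^\sigma$. We claim that every $F_1\in\mathcal H$ orthogonal to $\mathcal U_B$ is of the form $H_S$.

Fix a nonempty $A\subset B$. By the density of the functions $\psi$, the variable $E[F_1\chi(\varepsilon_A)\mid W_B]$ is constant on $\{A\subset S\}$, for each $\chi$. A finite signed measure is determined by its Fourier transform at rational points. Therefore, on $\{A\subset S\}$, the variable $E[F_1\mid W_B,\varepsilon_A]$ equals a function $H^A(\varepsilon_A)$ that does not depend on $W_B$.

The event $\{S=B\}$ has positive probability by (H6). On it, $F_1=H^B(\varepsilon_B)$, so $H=H^B$ is centred and square-integrable. Evaluating $H^A$ on this event gives $H^A=E[H\mid\varepsilon_A]$. On $\{S=A\}$ we have $F_1=H^A$, and on $\{S=\emptyset\}$ we have $F_1=0$. Thus $F_1=H_S$, as claimed.

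Since $F$ is orthogonal to every $H_S$, its coordinates lie in the closure of $\mathcal U_B$. Choose vectors $\xi^{(k)}\to F$ in $L^2$ with coordinates in $\mathcal U_B$. Let $\bar\xi^{(k)}$ be obtained by integrating out the added noise. This operation multiplies each $\chi$ by a constant, so the coordinates of $\bar\xi^{(k)}$ belong to the space $\mathcal U$ of the original law $Q$. It does not increase second moments, and it preserves the right side of (13). Consequently,
$$D(\bar\xi^{(k)})=E[\xi^{(k)}\Delta(\tilde X)^T]\to J,\qquad E[\delta_0r_{\bar\xi^{(k)}}g]=E[(\xi^{(k)}-F)\Delta(g)].$$
By (12), the second identity implies $\|r_{\bar\xi^{(k)}}\|\to0$.

*Long-run variance.* Let $U_1,U_2,\dots$ be finitely many centred functions of the design on sets at mutual distance at least $\ell$, with $\rho=\rho^*(\ell)<1$. If $U'$ and $U''$ are the sums over two complementary groups, then
$$E(U'+U'')^2\le\frac{1+\rho}{1-\rho}E(U'-U'')^2.$$
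Averaging over a random choice of the groups gives Bradley's inequality [15],
$$E\Big(\sum U_i\Big)^2\le\frac{1+\rho}{1-\rho}\sum EU_i^2.$$

Now let $\zeta$ have mean zero given $\varepsilon$ and involve the design only on $B$. Split a large sum of its translates into residue classes modulo $L+\ell$. Apply Bradley's inequality to each class, conditionally on $\varepsilon$, and then Minkowski's inequality. This gives
$$\Omega_0(\zeta)\le(L+\ell)^N\,\frac{1+\rho^*(\ell)}{1-\rho^*(\ell)}\,E\zeta^2.\tag{14}$$
With $\ell=\lceil\sqrt L\rceil$ and $L$ large, the factor is $\gamma_LL^N$, where $\gamma_L\to1$. (For the finitely many remaining $L$, take any $\ell$ with $\rho^*(\ell)<1$.)

Inequality (14) also shows that $\Omega_0(\delta_0r_{\bar\xi^{(k)}}(Z_0)\varepsilon_0)\to0$ coordinatewise. Insert $\xi=a^TD(\bar\xi^{(k)})^{-1}\bar\xi^{(k)}$ in (3), use that $\Omega_0^{1/2}$ is a seminorm, and let $k\to\infty$. We obtain $a^TV^*(Q)a\le\gamma_LL^Na^TJ^{-1}a$. ∎

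**Proof of Theorem 2.** *Upper bound.* By (H4), the functions $m'$ in the supremum satisfy (H5) uniformly. Consider any admissible sequence of parameters with $Q_n\to Q$. By Theorem 1(i)–(ii), every subsequential limit of $\sqrt n(\hat\beta-\beta')$ is a mixture of laws $\mathcal N(0,V)$ with $V\le V^*(Q)$. By Anderson's lemma, the limiting risk is at most $E\mathcal L(\mathcal N(0,V^*(Q)))$. The weak topology is metrisable, so a diagonal argument gives the same bound for $\inf_{\mathcal O'}\limsup_nR_n(\hat\beta,\mathcal O')$.

*Lower bound.* Fix $L$ and $\sigma$. By (12) and density, there are a bounded Lipschitz vector function $g$ and a bounded centred vector function $H$ such that
$$F'=\Delta(X-g(Z))+H_S$$
is as close to $F$ in $L^2$ as we wish. Put $J'=E[F'F'^T]$.

For small $\theta\in\mathbb R^p$, define an error law $Q_\theta$ as follows. Tile the lattice by translates of $B$, with a uniformly random origin. Fill the tiles independently according to $(1+\theta^TH)Q_B^\sigma$. The law $Q_\theta$ is stationary and ergodic.

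As $L\to\infty$ and $\sigma\to0$, the law $Q_0$ converges weakly to $Q$, and so does its $q$th moment. For fixed $L$ and $\sigma$, $Q_\theta\to Q_0$ in the same sense as $\theta\to0$. So, for $L$ large and $\sigma$ small, the parameters
$$(\beta+\theta,\ m-\theta^Tg,\ Q_\theta),\qquad \theta=h/\sqrt n,$$
eventually enter the supremum defining $R_n(\cdot,\mathcal O)$, for each fixed $h$.

Reveal to the statistician the origin of the tiling and the data on all tiles that meet $\mathcal I_n$. This can only lower the minimax risk. The laws of the design and of the origin do not depend on $\theta$, and given both, the tiles are independent. In one tile we have a location family with finite Fisher information, multiplied by a bounded tilt. By (12) and dominated convergence, it is differentiable in quadratic mean, with score $F'$.

Let $\Lambda_z$ be the likelihood ratio of tile $z$, and put $y_z=\Lambda_z^{1/2}-1$. Then $y_z-\theta^TF'_z/2$ has second moment $o(1/n)$, and $2E[y_z\mid W]=-E[y_z^2\mid W]$. The design is mixing, so the ergodic theorem applies along the tiles. It shows that $\sum y_z^2$ and $\sum E[y_z^2\mid W]$ both tend to $h^TJ'h/(4L^N)$. Also, $\max|y_z|\to0$ in probability. Expanding the logarithm and using conditional independence, we get
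$$\sum_z\log\Lambda_z=h^Tn^{-1/2}\sum_zF'_z-\tfrac12L^{-N}h^TJ'h+o_p(1).$$
Lindeberg's theorem, applied given the design, yields $n^{-1/2}\sum F'_z\xrightarrow{D}\mathcal N(0,L^{-N}J')$. The family is thus locally asymptotically normal.

The Hájek–Le Cam theorem [16, Theorem 3.11.5] states that, in such a family with information $\mathcal J$, the local asymptotic minimax risk is at least $E\mathcal L(\mathcal N(0,\mathcal J^{-1}))$. Letting $F'\to F$, we obtain
$$\liminf_nR_n(T_n,\mathcal O)\ge E\mathcal L\big(\mathcal N(0,L^NJ_{L,\sigma}^{-1})\big).\tag{15}$$
By Lemma 5 and Anderson's lemma, the right side is at least $E\mathcal L(\mathcal N(0,V^*(Q)/\gamma_L))$. Let $L\to\infty$. Applying this lower bound to $T_n=\hat\beta$ also gives the equality in the theorem. ∎

**Proof of Theorem 3.** Let $Z$ be constant, and let $\mathcal G_n$ consist of the constants. Let the $\delta_i$ be independent Bernoulli$(\pi)$ variables, and put $X_i=\delta_{i+\mathbf e}$, where $\mathbf e=(1,0,\dots,0)$.

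Draw a parity at random, and pair each site $i$ whose first coordinate has this parity with $i+\mathbf e$. Under $Q$, the pairs of errors are independent centred Gaussian vectors, with unit variances and correlation $\varrho\in(0,1)$. This law is stationary and ergodic, and (H1)–(H6) hold.

(i) At sites where $(\delta_i,\delta_{i+\mathbf e},\delta_{i+2\mathbf e})=(1,1,0)$, we have
$$Y_i-Y_{i+\mathbf e}=\beta+\varepsilon_i-\varepsilon_{i+\mathbf e}.$$
These differences have variance $2(1-\varrho)$ for the true parity, and $2$ for the other. Let $T_n$ be their average over the parity with the smaller sample variance. The true parity is selected with probability tending to one, and it provides about $n\pi^2(1-\pi)/2$ differences. The law of $T_n-\beta$ is free of $\beta$ and $m$, and
$$v=\frac{4(1-\varrho)}{\pi^2(1-\pi)}.$$

(ii) Replace $\beta$ by $\beta+\theta$, and give the first error of every pair the mean $-\theta$. The error law remains stationary and ergodic. Given the design and the parity, this is a Gaussian shift experiment, in which a pair of responses is shifted by $\theta(\delta_{i+\mathbf e}-1,\ \delta_{i+2\mathbf e})$.

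A fully observed pair carries information only if $\delta_{i+2\mathbf e}=1$, and it then carries $1/(1-\varrho^2)$. A half-observed pair carries at most $1$. The information per site is therefore at most
$$J_0=\frac12\Big(\frac{\pi^3}{1-\varrho^2}+2\pi\Big).$$
By the Hájek–Le Cam theorem, the local minimax variance in this family is at least $1/J_0$. Theorem 1(i)–(ii) applies along the family, so $V^*(Q)\ge1/J_0$. Finally, $1/(J_0v)\to(1-\pi)/\pi$ as $\varrho\to1$. Choose $\pi$ small and then $\varrho$ close to one. ∎

## 6. Explicit forms of the bound

The bound can also be read from the block experiment.

**Corollary 1.** *Under the assumptions of Theorem 2,*
$$V^*(Q)=\lim_{L\to\infty,\ \sigma\to0}L^NJ_{L,\sigma}^{-1}.$$

*(i) Suppose that $(X_0,Z_0)$ is independent of the field $\delta$ given $\delta_0=1$. Then the scores $H_S$ can be removed from $\mathcal T$ without changing $J_{L,\sigma}$.*

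*(ii) If the $W_i$ are independent, then*
$$V^*(Q)=\Sigma^{-1}/\mathcal J(Q),\qquad \mathcal J(Q)=\lim_{L\to\infty,\ \sigma\to0}L^{-N}\sum_{j\in B}E[s_j^2\mid\delta_j=1]\in(0,\infty].$$

**Proof.** Lemma 5 bounds the lower limit of $L^Na^TJ_{L,\sigma}^{-1}a$ from below by $a^TV^*(Q)a$. For the upper limit, apply (15) to $T_n=\hat\beta$ with $\mathcal L(x)=1-e^{-(a^Tx)^2}$, and use the equality in Theorem 2.

(i) Let $F^0$ be the residual of $\Delta(X)$ after projection on the $\Delta(g(Z))$ alone. By the assumption, each coordinate of $E[F^0\mid\delta,\varepsilon]$ is a constant multiple of $\Delta(1)$. Since $F^0$ is orthogonal to $\Delta(1)$, the constant is zero. Each $H_S$ is a function of $(\delta,\varepsilon)$, so $F^0=F$.

(ii) The variable $\Delta(\tilde X)$ has mean zero given the fields $Z$, $\delta$ and $\varepsilon$, so it equals $F$. The cross terms in its covariance vanish, and $J_{L,\sigma}=\Sigma\sum_jE[s_j^2\mid\delta_j=1]$. ∎

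Part (i) covers complete data, missingness independent of the covariates, and independent designs. In these cases, knowing the error law adds no information in the block experiment. The loss in Theorem 3 comes from the dependence between a covariate and the missingness of other sites.

In part (ii), $\mathcal J(Q)$ is the mean Fisher information of an error given the other *recorded* errors. For Gaussian errors it is the limiting mean of the inverse kriging variance. For independent errors it is the usual Fisher information. By comparison, the least squares matrix in Theorem 1(iv) is then $\Sigma^{-1}\operatorname{Var}(\varepsilon_0)$.

## 7. Conclusion

When the errors are independent of a mixing design, root-$n$ inference on the linear part of the spatial SFPLR model with MAR responses needs no condition on their dependence. Under (H1)–(H6), one estimator attains the local minimax variance $V^*(Q)$ at every stationary ergodic error law. Missing responses can make this variance much larger than it would be for a known law.

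The results are asymptotic. The sequences $K_n$ and $b_n$ were chosen for the proofs, and we have not studied finite-sample behaviour. We do not know whether Theorem 2 holds without (H6), and errors that depend on the covariates are not covered.
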